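# On the Sample Complexity of a Benign Landscape for Every Right-Hand Side in Quadratic Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares fit of a vector $x\in\mathbb C^n$ to $m$ Hermitian quadratic measurements whose observed values are arbitrary. For consistent data, $O(n)$ Gaussian measurements are known to remove all spurious local minima. We ask which measurement matrices remove them for *all* data, and how many are needed. We consider ensembles that identify positive semidefinite matrices of rank two, a class containing every ensemble with condition number below $\sqrt2$. Such an ensemble has the desired property exactly when $\sum_i\langle A_ix,x\rangle^2=|\langle Cx,x\rangle|^2$ for a single complex matrix $C$. The least possible number of measurements is $\Theta(n^{3/2})$. Gaussian ensembles almost surely fail, however large $m\ge 8n$ is. With no assumption on the ensemble, we also show that $\Theta(n^{3/2})$ measurements are necessary and sufficient for spectral initialization to return every signal exactly.

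## I. Introduction

Systems of quadratic equations model phase retrieval, pure-state tomography and power system state estimation. Given Hermitian matrices $A_1,\dots,A_m$ and $c\in\mathbb R^m$, the quadratic feasibility problem reads
$$\text{find } x\in\mathbb C^n \text{ with } \langle A_ix,x\rangle=c_i,\quad i=1,\dots,m. \tag{P1}$$
It is usually attacked through the nonconvex problem
$$\min_{x\in\mathbb C^n} f_c(x),\qquad f_c(x)=\sum_{i=1}^m\big(\langle A_ix,x\rangle-c_i\big)^2. \tag{P2}$$

Thaker, Dasarathy and Nedić [1] studied these problems for $O(n)$ Gaussian matrices. They found that the measurement map is a near-isometry, and that all local minima of (P2) are global when $c$ consists of exact measurements of some vector. Real data are noisy, and (P2) makes sense for every $c$. This suggests a question about the matrices alone:

> *Which ensembles make (P2) free of spurious local minima for every $c$, and how few matrices can such an ensemble have?*

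An orthonormal basis of the Hermitian matrices works, because (P2) is then a rank-one approximation problem. It uses $n^2$ measurements, whereas about $4n$ suffice for identifiability. Under a mild strengthening of identifiability, we classify the ensembles that work and show that the right order is $n^{3/2}$.

Section II summarizes the results, and Section III discusses earlier work. Section IV finds the sample complexity of quadratic mappings that preserve norms. Section V shows that a benign landscape for all data forces a structure of this kind.

## II. Main Results

### A. Notation

For an ensemble $A_1,\dots,A_m$ and a Hermitian matrix $X$, put $\mathcal M(X)=(\operatorname{tr}A_iX)_{i\le m}$. We write
$$\mathcal M(x)=\mathcal M(xx^*),\qquad Q(x)=\|\mathcal M(x)\|^2,\qquad A(r)=\sum_ir_iA_i,\qquad [[u,v]]=uv^*+vu^*.$$
The product $a\cdot b=\sum_ia_ib_i$ on $\mathbb C^m$ is bilinear, and $\mathsf i=\sqrt{-1}$. As in [1], $d(x,y)=\|xx^*-yy^*\|_F$. We call $\mathcal M$

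- **identifiable** if $\mathcal M(x)=\mathcal M(y)$ implies $d(x,y)=0$;
- **2-identifiable** if it is injective on positive semidefinite matrices of rank at most two, or equivalently if it annihilates no nonzero matrix with at most two positive and at most two negative eigenvalues;
- **$(\alpha,\beta)$-stable** if $\alpha\, d(x,y)\le\|\mathcal M(x)-\mathcal M(y)\|\le\beta\, d(x,y)$ for all $x,y$;
- **norm-preserving** if $\|\mathcal M(x)\|=\|x\|^2$ for all $x$.

### B. Main Results

If $\mathcal M$ is norm-preserving, then
$$f_c(x)=\|x\|^4-2x^*A(c)x+\|c\|^2, \tag{1}$$
so (P2) is an eigenvalue problem. Our first result gives the cost of this property.

**Theorem 1 (sketch).** *An identifiable norm-preserving mapping needs at least $(1-o(1))n^{3/2}$ measurements. Conversely, $O(n^{3/2})$ measurements suffice, even with $\beta/\alpha$ below any fixed number greater than one.*

Our second result shows that there is only slightly more freedom in making (P2) benign for all data.

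**Theorem 2 (sketch).** *For a 2-identifiable mapping, (P2) has no spurious local minima for any $c$ if and only if $\|\mathcal M(x)\|=|x^*Cx|$ for some $C\in\mathbb C^{n\times n}$.*

Together the two theorems give the sample complexity $\Theta(n^{3/2})$ (Corollary 2).

## III. Related Work

Wang and Xu [2] studied how many Hermitian measurements give identifiability. Huang, Gupta and Dokmanić [3] solved Gaussian instances of (P1) by spectral initialization followed by gradient descent. Exact linear reconstruction of $xx^*$ is possible from $n^2$ measurements [4].

Landscape guarantees under restricted isometry appear in [5], and the sharp constant for real rank-one recovery in [6]. For noisy data, results such as [5], [7] locate local minima within a noise-dependent distance of the signal. They do not show that these minima are global. Bhojanapalli, Neyshabur and Srebro [5] contrast matrix sensing with principal component analysis, which is benign for all data, and give a sensing problem with spurious minima. Kozhasov, Muniz, Qi and Sodomaco [8] show that the Frobenius inner product minimizes the number of complex critical points in rank-one matrix approximation. We know of no earlier classification of the ensembles that are benign for all data, and of no identifiable example with $o(n^2)$ measurements.

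Several of our ingredients have precedents.

- The sufficiency part of Theorem 2 is a form of the hidden convexity of complex problems with two quadratic constraints [9].
- The necessity part starts from a third-order condition at a focal point, as in the theory of taut submanifolds [10].
- Quadratic maps between real spheres are classical [11].
- The index set in Lemma 2 is the two-weight set of an elliptic quadric [12], which is a multiple ovoid of a binary symplectic polar space. Frembs [13] translates multiple ovoids into pure-state invariants built from Pauli operators. We regard Lemma 2 as an instance of this correspondence and do not claim it as new.
- For equally weighted Pauli matrices, the bound in Theorem 1(a) is the bound of Bamberg, Kelly, Law and Penttila [14] for multiple ovoids. We prove it for arbitrary identifiable ensembles, replacing a count of triangles by a trace inequality.

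## IV. Norm-Preserving Quadratic Mappings

We first bring a norm-preserving mapping into a normal form.

**Lemma 1.** *Let $n\ge3$, and let $\mathcal M$ be identifiable and norm-preserving. There are nonzero, traceless, pairwise orthogonal Hermitian matrices $D_1,\dots,D_p$, with $p\le m$, such that $\sum_i(x^*D_ix)^2=\|x\|^4$ for all $x$.*

The proof is in Appendix A. The next two lemmas supply examples and are proved in Appendix B.

**Lemma 2.** *Let $q\ge2$ be a power of two and $N=q^2$. There is a norm-preserving mapping $\mathcal M_0$ on $\mathbb C^N$ given by $(q^2+1)(q-1)$ traceless, pairwise orthogonal matrices, each of squared Frobenius norm $N/(q-1)$.*

To obtain identifiability, we combine rotated copies. For unitaries $U_1,\dots,U_L$ on $\mathbb C^N$ and $x\in\mathbb C^n\subseteq\mathbb C^N$, let
$$\mathcal M(x)=L^{-1/2}\big(\mathcal M_0(U_1x),\dots,\mathcal M_0(U_Lx)\big). \tag{2}$$
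This mapping is norm-preserving and has fewer than $Lq^3$ coordinates.

**Lemma 3.** *(a) If $q\ge4$ and $L(N-q-1)>2n-4$, then (2) is identifiable for almost all $U_1,\dots,U_L$.*

*(b) There is an absolute constant $K_0$ with the following property. If $0<\delta<1$, $N\ge3/\delta$ and $L\ge K_0\delta^{-2}$, then (2) is $(\sqrt{1-\delta},\sqrt{1+\delta})$-stable for some $U_1,\dots,U_L$.*

**Theorem 1.** *Let $n\ge3$.*

*(a) Every identifiable norm-preserving mapping on $\mathbb C^n$ has*
$$m\ \ge\ m_*(n):=(n+1)\left(\sqrt{n+\tfrac94}-\tfrac32\right).$$

*(b) Such mappings exist with $m\le(8+o(1))n^{3/2}$, and with $m\le(2+o(1))n^{3/2}$ along an infinite sequence of $n$.*

*(c) For every $\delta\in(0,1)$ there is a norm-preserving, $(\sqrt{1-\delta},\sqrt{1+\delta})$-stable mapping with $m\le K\delta^{-2}n^{3/2}$, where $K$ is an absolute constant.*

*Proof.* (a) Take $D_1,\dots,D_p$ from Lemma 1. Evaluate their identity at $x+zy$ and compare the coefficients of $|z|^2$:
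$$\sum_i\Big[(x^*D_ix)(y^*D_iy)+|y^*D_ix|^2\Big]=\|x\|^2\|y\|^2+|y^*x|^2 .$$
The matrices $xx^*$ span $\mathbb C^{n\times n}$, so for every $X\in\mathbb C^{n\times n}$,
$$T(X):=\sum_iD_iXD_i=X+(\operatorname{tr}X)I-\sum_i\operatorname{tr}(D_iX)D_i .$$
Put $t_i=\|D_i\|_F^2-1>-1$. The right side shows that $T$ has eigenvalue $n+1$ on $I$, eigenvalue $-t_i$ on $D_i$, and eigenvalue $1$ on the remaining $n^2-1-p$ dimensions.

The map $X\mapsto GXG^*$ has trace $|\operatorname{tr}G|^2$. The definition of $T$ therefore gives
$$\operatorname{tr}T=0,\qquad \operatorname{tr}T^3=\sum_{i,j,k}|\operatorname{tr}(D_iD_jD_k)|^2\ge0 .$$
Writing $p=\rho(n+1)$, we obtain
$$\sum_it_i=(n+1)(n-\rho),\qquad \sum_it_i^3\le(n+1)(n^2+3n-\rho).$$

We claim that $\rho^2+3\rho\ge n$, which is equivalent to $p\ge m_*(n)$. This is clear if $\rho>2n/3$. Otherwise the mean $a=(n-\rho)/\rho$ of the $t_i$ is at least $1/2$. For $t\ge-1$ we then have
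$$t^3-a^3-3a^2(t-a)=(t-a)^2(t+2a)\ge0 .$$
Hence $\sum_it_i^3\ge pa^3$, and so $(n-\rho)^3\le\rho^2(n^2+3n-\rho)$. Expanding both sides gives $n\le\rho^2+3\rho$.

(b) Let $q\ge4$ be the least power of two with $n\le q^2-q$, so that $q\le(2+o(1))\sqrt n$. If $2n\le q^2-q$, Lemma 3(a) applies with $L=1$ and gives $m<q^3$. Otherwise $q^2\le(2+o(1))n$, and the lemma applies with $L=2$ and gives $m<2q^3$. Both bounds are at most $(8+o(1))n^{3/2}$. For $n=q^2-q$, the second is $(2+o(1))n^{3/2}$.

(c) If $n<3/\delta$, use an orthonormal basis of the Hermitian matrices, which has $n^2\le\sqrt{3/\delta}\,n^{3/2}$ elements. Otherwise apply Lemma 3(b) with $n\le N<4n$. ∎

Spectral initialization estimates the direction of $z$ by a top eigenvector of $A(c)$, where $c=\mathcal M(z)$. Call it *exact* if the top eigenspace of $A(\mathcal M(z))$ is $\mathbb Cz$ for every $z\ne0$.

**Corollary 1.** *The least number of measurements for which spectral initialization is exact lies between $(1-o(1))n^{3/2}$ and $(8+o(1))n^{3/2}$.*

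*Proof.* We have $y^*A(\mathcal M(z))y=\mathcal M(z)\cdot\mathcal M(y)$. By the Cauchy–Schwarz inequality and its equality case, every identifiable norm-preserving mapping gives exactness.

Conversely, the gradient of $Q$ at $z$ is $4A(\mathcal M(z))z$. Exactness makes this gradient radial, so $Q$ is a positive constant on the unit sphere. Then $\mathcal M(z)$ determines both $\mathbb Cz$ and $\|z\|$. A multiple of $\mathcal M$ is thus identifiable and norm-preserving, and Theorem 1 applies. ∎

## V. The Optimization Landscape for Arbitrary Data

**Definition 1.** The mapping $\mathcal M$ is *universally benign* if, for every $c\in\mathbb R^m$, every local minimum of $f_c$ is global.

We classify the universally benign mappings among the 2-identifiable ones. The next lemma, proved in Appendix A, shows that this class contains the near-isometries used in the landscape analysis of [1].

**Lemma 4.** *An $(\alpha,\beta)$-stable mapping with $\beta<\sqrt2\,\alpha$ is 2-identifiable. An ensemble of $m\ge8n$ independent complex Hermitian Gaussian matrices is almost surely 2-identifiable.*

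For $x\ne0$, define
$$B_x(v)=(x^*A_iv)_{i\le m},\qquad V_x=\{v: B_x(v)\cdot\mathcal M(x)=0\}.$$
When $Q(x)>0$, the space $V_x$ is a complex hyperplane complementary to $\mathbb Cx$. For $v\in V_x$, put
$$P_x(v)=B_x(v)\cdot B_x(v),\qquad \gamma_x(v)=B_x(v)\cdot\mathcal M(v).$$
These polynomials have bidegrees $(2,0)$ and $(2,1)$ in $(v,\bar v)$.

The idea is to move $c$ away from $\mathcal M(x)$ along a normal direction until the Hessian at $x$ degenerates. If $x$ is still a global minimum, the cubic term must vanish on the kernel of the Hessian. This ties $\gamma_x$ to $P_x$, and the resulting identity determines $Q$. Appendix C proves the two steps.

**Lemma 5.** *Let $\mathcal M$ be 2-identifiable, and suppose that for almost every $c$ all local minima of $f_c$ are global. Then, for each $x\ne0$, the polynomial $\gamma_x^2\overline{P_x}$ is real and nonnegative on a nonempty open subset of $V_x$.*

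**Lemma 6.** *If $Q(x)>0$ for all $x\ne0$ and the conclusion of Lemma 5 holds, then $Q=h_1^2+h_2^2$ for two Hermitian forms $h_1,h_2$.*

**Theorem 2.** *Let $n\ge2$ and let $\mathcal M$ be 2-identifiable. The following are equivalent.*

1. *$\mathcal M$ is universally benign.*
2. *For Lebesgue-almost every $c$, all local minima of $f_c$ are global.*
3. *There is $C\in\mathbb C^{n\times n}$ with $\|\mathcal M(x)\|=|x^*Cx|$ for all $x$.*
4. *For every $c$, every critical point of $f_c$ is a global minimum or has a direction of strictly negative curvature.*

*Proof.* The implications 4 ⇒ 1 ⇒ 2 are immediate. Lemmas 5 and 6 give 2 ⇒ 3, with $C=H_1+\mathsf iH_2$, where $h_j(x)=x^*H_jx$.

Assume 3, and decompose $C$ in the same way. Let $x$ be a critical point with positive semidefinite Hessian, and put $S=h_1(x)H_1+h_2(x)H_2-A(c)$. For every $y$,
$$f_c(y)-f_c(x)=\sum_{j=1}^2\big(h_j(y)-h_j(x)\big)^2+2(y^*Sy-x^*Sx). \tag{3}$$
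The first- and second-order conditions say that $Sx=0$ and
$$2\sum_{j=1}^2(\operatorname{Re}v^*H_jx)^2+v^*Sv\ge0\quad\text{for all }v. \tag{4}$$
By (3), it suffices to show that $S\succeq0$. For $x=0$ this is (4).

For $x\ne0$, multiply $C$ by a phase so that $h_2(x)=0<h_1(x)$. Given $v$, change its phase so that $\operatorname{Re}v^*H_2x=0$. Then add a real multiple of $x$ so that $\operatorname{Re}v^*H_1x=0$ as well. Neither operation changes $v^*Sv$, so (4) gives $v^*Sv\ge0$. ∎

**Corollary 2.** *(a) The least number of measurements in a universally benign, 2-identifiable mapping on $\mathbb C^n$ is $\Theta(n^{3/2})$. For $n\ge5$ it is at least $m_*(\lceil n/2\rceil)$.*

*(b) Let $n\ge3$ and $m\ge8n$. For a Gaussian ensemble, almost surely $f_c$ has a spurious local minimum for a set of $c$ of positive measure.*

*Proof.* (a) The upper bound follows from Theorem 1(c) with $\delta=1/4$, Lemma 4 and Theorem 2.

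For the lower bound, take $C=H_1+\mathsf iH_2$ from Theorem 2. Its numerical range omits $0$ and is convex by the Toeplitz–Hausdorff theorem. After multiplying $C$ by a phase we have $H_1\succ0$, and after a linear change of variables $H_1=I$.

Let $\tau$ be a median eigenvalue of $H_2$. For each $j\le n/2$, the eigenvectors for the $j$th smallest and $j$th largest eigenvalues span a plane containing a unit vector with $h_2=\tau$. Take these unit vectors, together with the middle eigenvector if $n$ is odd. They are orthogonal for both $I$ and $H_2$. On their span, which has dimension $\lceil n/2\rceil$, we get $\|\mathcal M(x)\|=\sqrt{1+\tau^2}\,\|x\|^2$. Theorem 1(a) now applies.

(b) Suppose $Q=h_1^2+h_2^2$. The coefficient of $z^2$ in $Q(x+zv)$ gives $\sum_i(x^*A_iv)^2=\sum_{j=1}^2(x^*H_jv)^2$. Hence $\sum_i(A_ix)(A_ix)^\top$ has rank at most two. For $x=e_1$, its leading $3\times3$ minor is a nonzero polynomial in the entries of the ensemble, so this event has probability zero. Apply Lemma 4 and Theorem 2. ∎

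The lower bound also covers weighted least squares with any fixed positive definite weight matrix, since the weights can be absorbed into the ensemble. For the mappings of Theorem 1(c), formula (1) solves (P2) explicitly. If $(\lambda,u)$ is a top eigenpair of $A(c)$ with $\|u\|=1$, then $\hat x=\sqrt{\max(\lambda,0)}\,u$ is a global minimum. For $c=\mathcal M(z)+\nu$ with any noise vector $\nu$, stability gives $d(\hat x,z)\le2\|\nu\|/\sqrt{1-\delta}$.

We do not know whether plain identifiability can replace 2-identifiability in Theorem 2 and Corollary 2(a) when $n\ge3$. Theorem 1 and Corollary 1 do not use 2-identifiability.

## Appendix A: Identifiability

### A. Proof of Lemma 1

On Hermitian matrices, consider the symmetric bilinear form
$$\mathcal E(X,Y)=\operatorname{tr}X\operatorname{tr}Y-\mathcal M(X)\cdot\mathcal M(Y).$$
It has at most one positive and at most $m$ negative eigenvalues, and $\mathcal E(xx^*,xx^*)=0$.

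For orthonormal $x,y$, the unit vectors $\mathcal M(x)$ and $\mathcal M(y)$ are distinct. By compactness, $\mathcal E(xx^*,yy^*)\ge\varepsilon>0$ for all such pairs. If $X\succ0$ has determinant one and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, it follows that
$$\mathcal E(X,X)\ge\varepsilon\lambda_1\lambda_2\ge\varepsilon\lambda_1^{(n-2)/(n-1)} .$$
Since $n\ge3$, the function $\mathcal E(X,X)$ attains a positive minimum over these matrices, say at $X_0$.

Let $\mathcal E'(X,Y)$ be the positive multiple of $\mathcal E(X_0^{1/2}XX_0^{1/2},X_0^{1/2}YX_0^{1/2})$ with $\mathcal E'(I,I)=n^2$. It has the same inertia as $\mathcal E$, and $\mathcal E'(xx^*,xx^*)=0$. Minimality gives $\mathcal E'(I,Y)=0$ for traceless $Y$. So $\mathcal E'$ is negative semidefinite, of rank at most $m$, on the traceless matrices.

The form $\operatorname{tr}X\operatorname{tr}Y-\mathcal E'(X,Y)$ therefore has $I$ in its kernel, is positive semidefinite, and has rank $p\le m$. Its spectral decomposition $\sum_i\operatorname{tr}(D_iX)\operatorname{tr}(D_iY)$ gives the required matrices. ∎

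### B. Proof of Lemma 4

Suppose that $\mathcal M(X)=0$, where $X=x_1x_1^*+x_2x_2^*-y_1y_1^*-y_2y_2^*$ and the four vectors are orthogonal (some may be zero). Put $a_j=\mathcal M(x_j)$ and $b_j=\mathcal M(y_j)$. Since $a_1+a_2=b_1+b_2$,
$$2\alpha^2\|X\|_F^2\le\sum_{j,k}\|a_j-b_k\|^2=\|a_1-a_2\|^2+\|b_1-b_2\|^2\le\beta^2\|X\|_F^2 .$$
Thus $X=0$ if $\beta<\sqrt2\,\alpha$.

For the second claim, the Hermitian matrices of unit norm and rank at most four form a semialgebraic set of dimension less than $8n$. The ensembles annihilating any one of them form a subspace of codimension $m$. For $m\ge8n$, the union of these subspaces has measure zero. ∎

## Appendix B: Constructions

### A. Proof of Lemma 2

Let $\chi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. Index the standard basis of $\mathbb C^N$ by $t\in\mathbb F_q^2$. For $u=(a,b)\in\mathbb F_q^2\times\mathbb F_q^2$, define the Pauli matrix
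$$\sigma_ue_t=\epsilon_u\,\chi(b\cdot t)\,e_{t+a},$$
with $\epsilon_u\in\{1,\mathsf i\}$ chosen so that $\sigma_u^2=I$. These Hermitian matrices form an orthogonal basis of $\mathbb C^{N\times N}$, with $\|\sigma_u\|_F^2=N$ and $\sigma_0=I$. For $v=(a',b')$ they satisfy
$$\sigma_u\sigma_v\sigma_u=\chi(\omega(u,v))\,\sigma_v,\qquad \omega(u,v)=a\cdot b'+a'\cdot b .$$

Choose $\xi\in\mathbb F_q$ with $t^2+t+\xi$ irreducible, and set
$$\theta(u)=a_1b_1+(a_2^2+a_2b_2+\xi b_2^2),\qquad \Omega=\{u\ne0:\theta(u)=0\}.$$
Then $\theta(u+v)=\theta(u)+\theta(v)+\omega(u,v)$. The bracket is the norm form of $\mathbb F_{q^2}/\mathbb F_q$, which takes the value zero once and every other value $q+1$ times. Hence $\sum_u\chi(\lambda\theta(u))=q\cdot(-q)$ for $\lambda\ne0$. Completing the square gives
$$\sum_{\theta(u)=0}\chi(\omega(u,v))=\frac1q\sum_{\lambda,u}\chi\big(\lambda\theta(u)+\omega(u,v)\big)=q^3\mathbf 1_{v=0}-q\sum_{\lambda\ne0}\chi\big(\theta(v)/\lambda\big).$$
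Removing the term $u=0$, we find
$$\sum_{u\in\Omega}\chi(\omega(u,v))=\begin{cases}(q-1)(N+1),&v=0,\\ q-1-N,&v\in\Omega,\\ q-1,&\text{otherwise.}\end{cases}$$
In particular $|\Omega|=(q^2+1)(q-1)$. Checking on each $X=\sigma_v$ shows that
$$\sum_{u\in\Omega}\big[\sigma_uX\sigma_u+\operatorname{tr}(\sigma_uX)\sigma_u\big]=(q-1)\big(X+(\operatorname{tr}X)I\big).$$
Take $X=xx^*$ and pair both sides with $xx^*$. The result is $\sum_{u\in\Omega}(x^*\sigma_ux)^2=(q-1)\|x\|^4$. The matrices $\sigma_u/\sqrt{q-1}$, $u\in\Omega$, define $\mathcal M_0$. ∎

### B. Proof of Lemma 3

(a) For a unit vector $x\in\mathbb C^N$, let $Y_x$ be the matrix of the Hermitian form $y\mapsto\mathcal M_0(x)\cdot\mathcal M_0(y)$. By Cauchy–Schwarz, its top eigenvalue is $1$. Its unit top eigenvectors are exactly the $y$ with $\mathcal M_0(y)=\mathcal M_0(x)$. Since $\|Y_x\|_F^2=N/(q-1)<q+2$, this eigenspace has complex dimension at most $q+1$.

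Call a two-dimensional complex subspace *collapsed* if $\mathcal M_0$ is constant on its unit sphere. We count real dimensions of semialgebraic sets. The pairs $(\mathbb Cx,\Lambda)$ with $x\in\Lambda$ and $\Lambda$ collapsed have dimension at most $(2N-2)+2(q-1)$. Each $\Lambda$ occurs in a two-dimensional family of pairs. The Grassmannian has dimension $4N-8$, so the collapsed subspaces have codimension at least $2(N-q-1)$.

If (2) is not identifiable, two linearly independent unit vectors in $\mathbb C^n$ have the same image. Their span $\Lambda$ then has every $U_j\Lambda$ collapsed. For fixed $\Lambda$, this condition has codimension at least $2L(N-q-1)$ in $U(N)^L$. The subspaces $\Lambda\subseteq\mathbb C^n$ form a family of the smaller dimension $4n-8$. The bad tuples therefore have measure zero.

(b) Take independent Haar unitaries, define (2) on all of $\mathbb C^N$, and put $\psi(x,y)=\mathcal M(x)\cdot\mathcal M(y)$. The norm $\|\mathcal M_0(X)\|$ is at most the nuclear norm of $X$, so $\mathcal M_0$ is 2-Lipschitz on the unit sphere. For unit $x,y$, the value $\psi(x,y)$ is thus a $4/\sqrt L$-Lipschitz function of $(U_1,\dots,U_L)$ in the Euclidean product of the Frobenius metrics.

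We use the following concentration inequality [15]. For an absolute constant $c_0>0$, a $\kappa$-Lipschitz real function on $U(N)^L$ deviates from its mean by more than $t$ with probability at most $2\exp(-c_0Nt^2/\kappa^2)$.

Take a $1/4$-net of the unit sphere with at most $9^{2N}$ points. If $K_0$ is large, then with positive probability $|\psi-\mathbb E\psi|\le\delta/8$ on all pairs of net points. The function $\psi-\mathbb E\psi$ is a Hermitian form in each argument. Passing from the net to the sphere costs a factor of two per argument, so $|\psi-\mathbb E\psi|\le\delta/2$ on all pairs of unit vectors.

Let $x,y$ be orthonormal. Given $U_jx=a$, the mean of $U_jyy^*U_j^*$ is $(I-aa^*)/(N-1)$. As $\mathcal M_0(I)=0$, we get $\mathbb E\psi(x,y)=-1/(N-1)$, and hence $|\psi(x,y)|\le\delta$.

Finally, any matrix $uu^*-vv^*$ can be written as $\lambda xx^*-\mu yy^*$ with $x,y$ orthonormal and $\lambda,\mu\ge0$. Its image has squared norm $\lambda^2+\mu^2-2\lambda\mu\,\psi(x,y)$. This lies between $(1-\delta)(\lambda^2+\mu^2)$ and $(1+\delta)(\lambda^2+\mu^2)$. ∎

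## Appendix C: Non-convex Landscape

### A. Proof of Lemma 5

Fix $x\ne0$ and drop it from the subscripts. The space $\mathcal N=\{r\in\mathbb R^m:A(r)x=0\}$ is the orthogonal complement of the range of $v\mapsto\mathcal M([[x,v]])=2\operatorname{Re}B(v)$. For $r\in\mathcal N$, define the real symmetric forms
$$g(v,w)=4\operatorname{Re}B(v)\cdot\operatorname{Re}B(w),\qquad a_r(v,w)=2\operatorname{Re}w^*A(r)v=r\cdot\mathcal M([[v,w]]).$$
The spaces $\mathbb Cx$ and $V$ are orthogonal for both forms, and $a_r$ vanishes on $\mathbb Cx$. By identifiability, the kernel of $g$ is $\mathsf i\mathbb Rx$. Direct expansion gives
$$g(v,\mathsf iv)=-2\operatorname{Im}P(v),\qquad g(v,w)-g(\mathsf iv,\mathsf iw)=4\operatorname{Re}\big(B(v)\cdot B(w)\big), \tag{5}$$
whereas $a_r(v,\mathsf iv)=0$ and $a_r(\mathsf iv,\mathsf iw)=a_r(v,w)$. For $c=\mathcal M(x)+r$ and any $v\in\mathbb C^n$,
$$f_c(x+v)-f_c(x)=(g-a_r)(v,v)+4\operatorname{Re}\big(B(v)\cdot\mathcal M(v)\big)+Q(v). \tag{6}$$
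Let $\lambda(r)$ be the largest eigenvalue of $a_r$ relative to $g$ on the real vector space $V$, and let $E(r)$ be its eigenspace.

**Step 1: if $\lambda(r)=1$ and $v\in E(r)$, then $\operatorname{Im}P(v)=0$ and $\operatorname{Re}\gamma(v)=0$.**

The first equality follows from (5) and $(g-a_r)(v,\mathsf iv)=0$.

For $0<s<1$ we have $g-a_{sr}\succeq(1-s)g$. So, for $c=\mathcal M(x)+sr$, the point $x$ is a nondegenerate local minimum of $f_c$ on the slice $\mathbb Rx\oplus V$. Such a minimum persists under small changes of $c$. By phase invariance, it is also a local minimum on $\mathbb C^n$. If $x$ were not global, an open set of data would have spurious minima, contrary to the hypothesis.

Letting $s\to1$ shows that (6) is nonnegative everywhere. Substituting $tv$ gives $4t^3\operatorname{Re}\gamma(v)+t^4Q(v)\ge0$ for all real $t$. Hence $\operatorname{Re}\gamma(v)=0$.

**Step 2: if $v,w\in V$, $v\ne0$, and $a_r(v,w)=0$ for all $r\in\mathcal N$, then $w\in\mathsf i\mathbb Rv$.**

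The assumption says that $\mathcal M([[v,w]])=\mathcal M([[x,u]])$ for some $u$. The matrix $[[v,w]]-[[x,u]]$ has at most two eigenvalues of each sign, so it vanishes by 2-identifiability. Projecting onto $V$ along $x$ gives $[[v,w]]=0$, which proves the claim.

By duality, $r\mapsto a_r(v,\cdot)$ maps $\mathcal N$ onto the space of real functionals on $V$ that vanish at $\mathsf iv$. In particular, $\lambda(r)>0$ for some $r$.

**Step 3: the top eigenspaces.**

Let $\mu$ be the least real dimension of $E(r)$ over all $r$ with $\lambda(r)>0$. Suppose that $r$ attains it. Then every $a_{r'}$ restricts to a multiple of $g$ on $E(r)$. Otherwise, by first-order perturbation theory, the top eigenvalue would split at $r+\varepsilon r'$ and have smaller multiplicity.

By Step 2, any two nonzero $g$-orthogonal vectors $v,w\in E(r)$ satisfy $w\in\mathsf i\mathbb Rv$. So either $\mu=1$, or $\mu=2$ and every such $E(r)$ is a complex line.

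Fix $r_0$ with $\lambda(r_0)=1$ and $\dim E(r_0)=\mu$, and fix $0\ne v_0\in E(r_0)$. We claim:

> $(\ast)$ Every $v\in V$ near $v_0$ with $\operatorname{Im}P(v)=0$ lies in some $E(r)$ with $\lambda(r)=1$ and $\dim E(r)=\mu$.

Indeed, the functional $(g-a_{r_0})(v,\cdot)$ is small, and it vanishes at $\mathsf iv$ by (5). The map in Step 2 has constant rank as $v$ varies, so this functional equals $a_{r'}(v,\cdot)$ for a small $r'$. For $r=r_0+r'$, the vector $v$ is an eigenvector with eigenvalue $1$. Exactly $\mu$ eigenvalues of $a_r$ are near $1$, and they are the largest ones. By minimality of $\mu$ they coincide, which proves $(\ast)$.

**Step 4: conclusion.**

Suppose $\mu=2$. If $v$ and $\mathsf iv$ both lie in the kernel of $g-a_r$, then (5) shows that $v$ lies in the radical of the quadratic form $P$. This applies to $v_0$ and to every $v$ in $(\ast)$. Let $w\in V$ have $P(w)$ real. Then $P(v_0+\varepsilon w)=\varepsilon^2P(w)$ is real, so it vanishes by $(\ast)$. Every vector has a phase multiple on which $P$ is real. Thus $P\equiv0$, and the lemma holds.

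Suppose $\mu=1$. Since $\mathsf iv_0\notin E(r_0)$,
$$g(\mathsf iv_0,\mathsf iv_0)>a_{r_0}(\mathsf iv_0,\mathsf iv_0)=g(v_0,v_0).$$
By (5) and Step 1, $P(v_0)<0$. Every $v$ near $v_0$ therefore has a small phase rotation $v'$ with $P(v')<0$. By $(\ast)$ and Step 1, $\gamma(v')$ is purely imaginary, so $\gamma(v')^2\overline{P(v')}\ge0$. This expression is invariant under phase rotation. It is thus nonnegative on a neighborhood of $v_0$. ∎

### B. Proof of Lemma 6

A polynomial that is real on an open set is real everywhere. So $\gamma_x^2\overline{P_x}$ is real on all of $V_x$, for every $x\ne0$.

**Step 1: restriction to a plane.**

Let $e_1,e_2$ be any linearly independent vectors. For independent complex variables $z,w$, put
$$b(z,w)=\big((e_1+\bar we_2)^*A_i(e_1+ze_2)\big)_{i\le m},\qquad F=b\cdot b .$$
The polynomial $F$ has degree at most two in each variable, and $F(z,\bar z)=Q(e_1+ze_2)>0$. Define
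$$\Delta=F_z^2-2FF_{zz},\qquad \Gamma=F\Delta'-2F_w\Delta .$$
Here $\Delta$ is the discriminant of $F$ in $z$. It is a polynomial in $w$ alone, of degree at most four.

Let $\lambda=F_z/(2F)$ and $u=b_z-\lambda b$, so that $u\cdot b=0$ and $u\cdot u=-\Delta/(4F)$. At $w=\bar z$, put $x=e_1+ze_2$ and $v=e_2-\lambda x$. Then $B_x(v)=u$, so $v\in V_x$. Also $\bar\lambda=F_w/(2F)$, and $\mathcal M(v)$ equals $u_w-\bar\lambda u$ plus a multiple of $b$. Therefore
$$P_x(v)=-\frac{\Delta}{4F},\qquad \gamma_x(v)=\tfrac12(u\cdot u)_w-\bar\lambda\,u\cdot u=-\frac{\Gamma}{8F^2}. \tag{7}$$

We claim that **$\Delta$ is the square of a polynomial**. Assume $\Delta\not\equiv0$. By (7), the reality of $\gamma_x^2\overline{P_x}$ gives
$$\Gamma(z,w)^2\,\bar\Delta(z)=\widetilde\Gamma(z,w)^2\,\Delta(w),$$
where $\bar\Delta$ has the conjugate coefficients and $\widetilde\Gamma(z,w)=\overline{\Gamma(\bar w,\bar z)}$. This holds for $w=\bar z$, and hence identically.

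If $\Delta(w_0)=0$, it follows that $\Gamma(z,w_0)=F(z,w_0)\Delta'(w_0)$ vanishes for all $z$. Taking $z=\bar w_0$ gives $\Delta'(w_0)=0$. Exchanging $e_1$ and $e_2$ replaces $\Delta(w)$ by $w^4\Delta(1/w)$, so a root at infinity is not simple either. A binary quartic without simple roots is a square, which proves the claim.

**Step 2: expansion at a point.**

If $Q(x)=1$ and $v\in V_x$, then
$$Q(x+zv)=1+2\operatorname{Re}(P_xz^2)+2G|z|^2+4|z|^2\operatorname{Re}(\gamma_xz)+Q(v)|z|^4. \tag{8}$$
Here $P_x$, $\gamma_x$ and $G$ are evaluated at $v$, and $G(v)=\|B_x(v)\|^2+\mathcal M(x)\cdot\mathcal M(v)$ is a Hermitian form. We distinguish two cases.

**Case 1: for some $x$, neither $P=P_x$ nor $\gamma=\gamma_x$ vanishes identically.**

Scale $x$ so that $Q(x)=1$, and regard $v$ and $\bar v$ as independent variables. We have $\gamma^2\bar P=\bar\gamma^2P$. Since $P$ and $\bar P$ are coprime, $P$ divides $\gamma^2$.

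Suppose $P$ were squarefree. Then $\gamma=P\bar k$ for a nonzero complex linear form $k$, so $P\bar k^2=\bar Pk^2$. Thus $P$ would be a multiple of $k^2$, a contradiction. Hence $P=\ell^2$ for a nonzero complex linear form $\ell$, and $\gamma=\ell s$ with $s\not\equiv0$ of bidegree $(1,1)$. The polynomial $\gamma^2\bar P=|\ell|^4s^2$ is nonnegative on an open set. So $s$ is real there, and is therefore a Hermitian form.

Put $\eta=G-|\ell|^2$, and define Hermitian forms on $\mathbb Cx\oplus V_x$ by
$$h_1(ax+v)=|a|^2+\eta(v),\qquad h_2(ax+v)=2\operatorname{Re}(\bar a\,\ell(v))+s(v).$$
By (8),
$$(Q-h_1^2-h_2^2)(x+zv)=R(v)|z|^4,\qquad R=Q-\eta^2-s^2 .$$
It remains to show that $R\equiv0$ on $V_x$. Take $v$ with $\ell(v)=1$ and $s(v)\ne0$, and apply Step 1 with $e_1=x$ and $e_2=v$. Writing $\eta,s,R$ for their values at $v$, we have
$$F=(1+\eta zw)^2+(z+w+szw)^2+Rz^2w^2,$$
$$-\Delta/4=(1+sw-\eta w^2)^2+Rw^2(1+w^2).$$
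The last polynomial is a square, so it equals $(1+sw+\kappa w^2)^2$ for some $\kappa\in\mathbb C$. Subtracting the first square and dividing by $w^2$ gives
$$(\kappa+\eta)\big(2+2sw+(\kappa-\eta)w^2\big)=R(1+w^2).$$
The coefficient of $w$ forces $\kappa+\eta=0$, and so $R(v)=0$. Multiples of these vectors $v$ are dense in $V_x$. Hence $R\equiv0$ and $Q=h_1^2+h_2^2$.

**Case 2: $P_x\gamma_x\equiv0$ for every $x\ne0$.**

By (7), $\Delta\Gamma\equiv0$ for every choice of $e_1,e_2$. Suppose that some $\Delta$ is nonzero. After exchanging $e_1$ and $e_2$ if necessary, it has a root $w_0\in\mathbb C$. Since $\Gamma\equiv0$, we have $\partial_w(\Delta/F^2)=\Gamma/F^3=0$. For $z=\bar w_0$, the function $\Delta/F^2$ is therefore constant near $w_0$, where it vanishes. This contradicts $\Delta\not\equiv0$.

Thus $\Delta\equiv0$ for all $e_1,e_2$, and (7) gives $P_x\equiv\gamma_x\equiv0$. Fix $x$ with $Q(x)=1$, and take $e_1=x$ and $e_2=v\in V_x\setminus\{0\}$. By (8),
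$$F=(1+Gzw)^2+Rz^2w^2,\qquad R=Q(v)-G(v)^2 .$$
Its discriminant is $-4Rw^2$, so $R=0$. Hence $Q=h_1^2$ with $h_1(ax+v)=|a|^2+G(v)$, and we take $h_2=0$. ∎
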